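\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\vb}{\boldsymbol b}
\newcommand{\vg}{\boldsymbol g}
\newcommand{\vh}{\boldsymbol h}
\newcommand{\vs}{\boldsymbol s}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\vx}{\boldsymbol x}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\vz}{\boldsymbol z}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mG}{\mathbf G}
\newcommand{\mH}{\mathbf H}
\newcommand{\mI}{\mathbf I}
\newcommand{\mK}{\mathbf K}
\newcommand{\mP}{\mathbf P}
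\newcommand{\mPhi}{\boldsymbol\Phi}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A Locality Threshold for the Fused LASSO]{A Locality Threshold for the
Divide-and-Conquer Algorithm and the Fused LASSO on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the divide-and-conquer algorithm of Emirov, Song and Sun when a
fused LASSO penalty is added to a smooth strongly convex objective with neighboring
radius $m$ and condition number $\kappa>1$. Put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and
$\gamma_d(\nu)=1-d/2+d\ln(1/q)/\ln\nu$. On graphs with polynomial growth of order $d$,
the algorithm with large overlap $R$ reaches accuracy $O(R^{-\gamma})$ in the maximum
norm for every $\gamma<\min\{1,\gamma_d(C_0m^{d-1})\}$, where $C_0$ depends only on the
growth constants. On large $d$-dimensional tori, $d\ge2$, we construct least squares
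problems showing that this exponent, when positive, is optimal up to the value of $C_0$
among all algorithms that use data within distance $O(R)$. The worst-case error therefore
always decays polynomially in dimension two. In dimension $d\ge3$ there is a threshold
for $q$, of order $m^{-(d-1)(d-2)/(2d)}$ and determined up to constant factors, above
which it does not decay at all. For $d\ge3$ and any $\kappa>1$, this failure occurs even
for total variation deconvolution with a suitable finitely supported filter.
\end{abstract}

\maketitle

\section{Introduction}

Signals on sensor networks, power grids and image lattices are often recovered by
minimizing a sum of local functions. When the network is large, one wants each part of the
solution to be computed from nearby data. Emirov, Song and Sun \cite{ESS} designed a
divide-and-conquer algorithm (DAC) for this purpose, in which fusion centers solve small
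overlapping problems and keep the central parts of their solutions. For a smooth strongly
convex objective on a graph of polynomial growth, they proved exponential convergence, in
the maximum norm among others, with an overlap independent of the size of the network.
This holds in every dimension and for every condition number. They also found
numerically that DAC solves the LASSO, which their theorem does not cover. In this paper,
we ask how far their result extends to nonsmooth objectives. We consider
\begin{equation}\label{main.eq}
\min_{\vx\in\mathbb R^V}\Big\{F(\vx)=\sum_{i\in V}f_i(\vx)+\mu_0\|\vx\|_1
+\mu\sum_{\{i,j\}\in E}|x(i)-x(j)|\Big\}
\end{equation}
on a graph $\cG=(V,E)$, where $\mu_0,\mu\ge0$. As in \cite{ESS}, each $f_i$ depends on
the variables within distance $m$ of $i$, and $\sum_i f_i$ is smooth and strongly convex
with condition number at most $\kappa$. The penalty is that of the fused LASSO
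\cite{TSRZK}, and for $\mu_0=0$ it is the graph form of total variation \cite{ROF}.

Most known locality results in network optimization need smoothness. Exponential
convergence of overlapping schemes is proved in \cite{SZA,ESS,ESS2}, and decay of the
sensitivity of minimizers is studied in \cite{RT,Brown,SAZ}, with regularity conditions
on the constraints when there are any. For total variation, coordinate and block
minimization are known to stall at points that are not optimal \cite{FHHT,LN}. That is a
defect of particular methods, and it leaves open whether the minimizer is determined by
nearby data. Zhang \cite{Zhang} studies elementwise errors in two-dimensional total
variation denoising, where the design matrix is the identity, through local problems with
arbitrary exterior values. The effect of dimension on boundedness and on level sets of
continuum minimizers is examined in \cite{BIM,IM}. The lower bounds of \cite{Scaman} for
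nonsmooth distributed optimization concern consensus problems, in which the agents share
one global variable. We know of no earlier work that determines how the locality of
\eqref{main.eq} depends on $m$, $\kappa$ and the dimension $d$.

We show that this dependence is governed by the function
\begin{equation}\label{gamma.def}
\gamma_d(\nu)=1-\frac d2+\frac{d\ln(1/q)}{\ln\nu},\qquad
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\end{equation}
evaluated at a number $\nu$ of order $m^{d-1}$. With large overlap $R$, DAC approaches an
error floor of size $O(\mu R^{-\gamma})$ exponentially fast, for every
$\gamma<\min\{1,\gamma_d(C_0m^{d-1})\}$, see Theorem \ref{upper.thm}. On tori of dimension
$d\ge2$, the same formula with another constant in place of $C_0$, truncated to $[0,1]$,
limits every algorithm of range $O(R)$, see Theorem \ref{lower.thm} and Corollary
\ref{minimax.cor}.

The main contrast with the smooth theory is that locality can be lost altogether. In
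dimension three this happens once $q$ exceeds a constant multiple of $m^{-1/3}$. An
arbitrarily remote change in the data, arbitrarily small in the maximum norm, can then
move one component of the minimizer by a fixed amount. This already occurs for $m=1$ and
$\kappa=121$, the parameters of the experiments in \cite{ESS}. With a larger $m$ it occurs
for convolution matrices whose condition number is as close to one as we please, see
Theorem \ref{conv.thm}.

The remaining sections are arranged as follows. In Section \ref{prelim.sec}, we fix the
assumptions on the graph and the objective. In Section \ref{alg.sec}, we recall DAC and
define algorithms of finite range. In Section \ref{main.sec}, we state the upper and lower
bounds, and in Section \ref{example.sec} we evaluate them in dimensions two and three.
Section \ref{proof.sec} contains the proofs.

\section{Preliminaries}\label{prelim.sec}

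Apart from the penalty, our setting is that of \cite[Section 2]{ESS}.

\subsection{Graphs of polynomial growth}

Let $\rho$ be the geodesic distance on $\cG$, let $B(i,R)=\{j:\rho(i,j)\le R\}$, and write
$i\sim j$ for adjacent vertices. A vertex set is \emph{connected} if it induces a
connected subgraph.

\begin{assumption}\label{graph.as}
The graph $\cG$ is finite, undirected and connected, and there are $d\ge1$ and $D_1\ge1$
such that $\#B(i,R)\le D_1(R+1)^d$ for all $i\in V$ and $R\ge0$.
\end{assumption}

Grouping the vertices by the integer part of $\beta\rho(i,j)$ gives
\begin{equation}\label{sum.eq}
\sum_{j\in V}e^{-\beta\rho(i,j)}\le D_2\beta^{-d}\quad(0<\beta\le1),\qquad
D_2:=D_1\sum_{k\ge0}e^{-k}(k+2)^d .
\end{equation}
Throughout, $C_0:=900\cdot2^{d+3}D_2$. Our examples live on the nearest-neighbor torus
$\mathbb T_S^d=(\mathbb Z/S\mathbb Z)^d$, for which we take $D_1=2^d$.

A \emph{flow} is a function on ordered pairs of adjacent vertices with $u(i,j)=-u(j,i)$.
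Its divergence is $\dv u(i)=\sum_{j\sim i}u(i,j)$. The \emph{geodesic-width}
$\omega(\mA)$ of a matrix is the largest distance $\rho(i,j)$ for which $A(i,j)\ne0$. We
write $\|\mA\|_p$ for its operator norm on $\ell^p$.

\subsection{Objective functions}

Fix an integer $m\ge1$ and numbers $0<c<L$.

\begin{assumption}\label{objective.as}
Each $f_i$ is continuously differentiable and depends only on $x(j)$, $j\in B(i,m)$. For
$f=\sum_if_i$ and all $\vx,\vy$, there is a symmetric matrix $\mPhi=\mPhi(\vx,\vy)$ with
\[
\nabla f(\vx)-\nabla f(\vy)=\mPhi\cdot(\vx-\vy),\qquad \omega(\mPhi)\le2m,\qquad
c\mI\preceq\mPhi\preceq L\mI .
\]
\end{assumption}

Then \eqref{main.eq} has a unique minimizer $\hat\vx$. We put $\kappa=L/c$, define $q$ by
\eqref{gamma.def}, and set
\[
\epsilon=\frac{L-c}{L+c}=\frac{2q}{1+q^2}.
\]
The assumption holds for the least squares functions
\begin{equation}\label{ls.eq}
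f_i(\vx)=\tfrac12\big((\mH\vx)(i)-b(i)\big)^2,\quad\text{where }\
\omega(\mH)\le m\ \text{ and }\ c\mI\preceq\mH^T\mH\preceq L\mI .
\end{equation}

The letter $C$ denotes positive constants that depend only on $d,D_1,m,c,L$ and the
exponents under discussion. They never depend on $\#V$, $\mu$, $\mu_0$, or the radii $R$
and $T$ below. If $\omega(\mA)\le2m$ and $c\mI\preceq\mA\preceq L\mI$, then
$|A^{-1}(i,j)|\le c^{-1}(1-c/L)^{\rho(i,j)/(2m)}$ by \cite[Lemma 6.1]{ESS}. Hence
\begin{equation}\label{inverse.eq}
\|\mA^{-1}\|_\infty\le C .
\end{equation}
The same bound holds for every principal submatrix of $\mA$, as one sees by extending the
submatrix by $c\mI$.

\section{Divide-and-conquer algorithm and algorithms of finite range}\label{alg.sec}

Let the sets $D_\lambda$, $\lambda\in\Lambda$, governed by the fusion centers form a
partition of $V$. Let $D_{\lambda,R}$ be any set that contains all vertices within distance
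$R$ of $D_\lambda$. From an initial vector $\vx^0$, the DAC algorithm of \cite{ESS}
computes
\begin{equation}\label{dac.eq}
\begin{cases}
\vy_\lambda^n=\arg\min\{F(\vy):\ \vy=\vx^n\text{ on }V\setminus D_{\lambda,R}\},\\
x^{n+1}(i)=y_\lambda^n(i)\quad\text{for } i\in D_\lambda,
\end{cases}
\qquad \lambda\in\Lambda,\ n\ge0 .
\end{equation}

We say that an algorithm has \emph{range $T$} if its output $x(i)$ at each vertex $i$
depends on the objective only through the functions $f_j$, $j\in B(i,T)$. It may know the
graph and the parameters $m,c,L,\mu,\mu_0$, use randomness, and compute without limit.
This includes every method that uses $T$ rounds of communication along edges. For fixed
parameters with $\mu>0$, the best worst-case error on $d$-dimensional tori is
\[
\cE(T)=\sup_{S\ge3}\ \inf\ \sup\ \max_{i\in\mathbb T_S^d}\mathbb E\,|x(i)-\hat x(i)| .
\]
The infimum is over algorithms of range $T$ on $\mathbb T^d_S$. The inner supremum is over
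objectives that satisfy Assumption \ref{objective.as} and $\|\hat\vx\|_\infty\le\mu$. The
zero output shows that $\cE(T)\le\mu$.

\section{Error floor of the divide-and-conquer algorithm and its optimality}
\label{main.sec}

Our first theorem describes what remains of the exponential convergence in
\cite[Theorem 4.1]{ESS}.

\begin{theorem}\label{upper.thm}
Let Assumptions \ref{graph.as} and \ref{objective.as} hold, and let
$\gamma<\min\{1,\gamma_d(C_0m^{d-1})\}$. There is a constant $C$ such that, for $R\ge C$,
the iterates \eqref{dac.eq} satisfy
\begin{equation}\label{upper.eq}
\|\vx^n-\hat\vx\|_\infty\le R^{-n}\|\vx^0-\hat\vx\|_\infty+C\mu R^{-\gamma},\qquad n\ge0 .
\end{equation}
\end{theorem}

The last term vanishes when $\mu=0$, so the floor is due to the edge penalty alone. The
main step of the proof is to express the local error through averages over connected
sets. A large connected set has at least $m$ vertices within distance $m$ of each of its
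points, while a ball of radius $m$ has $O(m^d)$ vertices. The ratio of these two numbers
is the $m^{d-1}$ in the theorem. The details are in Section \ref{upper.sec}.

For the converse, let $d\ge2$ be an integer and put
\[
\nu_m=\#\{t\in\mathbb Z^{d-1}:0<\|t\|_1\le m\}
\ \ge\ \max\big\{2,\,(m/(d-1))^{d-1}\big\}.
\]

\begin{theorem}\label{lower.thm}
Let $d\ge2$, $m\ge1$, $0<c<L$, $\mu>0$ and $\mu_0\ge0$. Suppose that
$\gamma_d(\nu_m)<\gamma<1$ or $\gamma=1$. There is a constant $C$ with the following
property. For every integer $T\ge1$ and every multiple $S\ge CT$ of $2m+1$, there is a
problem \eqref{main.eq}, \eqref{ls.eq} on $\mathbb T_S^d$, with $\mH$ independent of $T$
and $\|\vb\|_\infty\le C(\mu+\mu_0)$, such that:
\begin{enumerate}
\item[(i)] Its minimizer satisfies
$C^{-1}\mu T^{-\max(\gamma,0)}\le\|\hat\vx\|_\infty\le\mu$.
\item[(ii)] For every vertex set $\Omega$ of diameter at most $T$, there is a vector $\vb'$
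with
\[
\vb'=\vb\ \text{ on }\Omega,\qquad \|\vb'-\vb\|_\infty\le C\mu T^{\min(\gamma,0)},
\]
such that the problem with data $\vb'$ has minimizer $\mathbf 0$.
\item[(iii)] If all the sets $D_{\lambda,R}$ have diameter at most $T$ and
$\vx^0=\mathbf0$, then $\vx^n=\mathbf0$ for every $n$.
\end{enumerate}
\end{theorem}

By (i) and (iii), further iterations do not remove the floor in \eqref{upper.eq} when the
local problems have diameter $O(R)$. The minimizer in the theorem is constant on each
member of a chain of interlocking combs of geometrically increasing size. Every tooth by
which a comb enters the next one is surrounded by $\nu_m$ teeth of that larger comb. The
penalty holds each comb together, and $\mH$ transmits a displacement to the next smaller
comb with a gain close to $q\sqrt{\nu_m}$. See Section \ref{lower.sec}.

The matrix in that construction is periodic. Locality also fails for translation invariant
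matrices, at a threshold of the same order.

\begin{theorem}\label{conv.thm}
For each integer $d\ge3$ there is $C_1=C_1(d)$ such that, if
$q\ge C_1m^{-(d-1)(d-2)/(2d)}$, then the conclusions of Theorem \ref{lower.thm} hold with
$\gamma=0$ and with $\mH$ a symmetric convolution whose filter depends only on $d,m,c,L$.
\end{theorem}

Write $[t]=\min\{1,\max\{0,t\}\}$. Theorems \ref{upper.thm} and \ref{lower.thm} combine as
follows.

\begin{corollary}\label{minimax.cor}
For every integer $d\ge2$,
\begin{equation}\label{minimax.eq}
[\gamma_d(C_0m^{d-1})]\le\liminf_{T\to\infty}\frac{-\ln\cE(T)}{\ln T}
\le\limsup_{T\to\infty}\frac{-\ln\cE(T)}{\ln T}\le[\gamma_d(\nu_m)] .
\end{equation}
If $d\ge3$, then $\cE(T)$ tends to zero polynomially when
$q<(C_0m^{d-1})^{-(d-2)/(2d)}$, and $\inf_T\cE(T)>0$ when $q>\nu_m^{-(d-2)/(2d)}$.
\end{corollary}

Both ends of \eqref{minimax.eq} have the form
\[
\Big[1-\frac d2+\frac{d}{(d-1)\ln m+O(1)}\,\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big],
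\]
where the $O(1)$ term is bounded in terms of $d$ alone. We do not determine this term, so
the exact exponent for a fixed $m$ remains open in general.

\section{Examples}\label{example.sec}

\subsection{Dimension two}
Here $\nu_m=2m$, and the decay exponent lies between
\[
\min\Big\{1,\frac{2\ln(1/q)}{\ln(C_0m)}\Big\}\quad\text{and}\quad
\min\Big\{1,\frac{2\ln(1/q)}{\ln(2m)}\Big\}.
\]
It is always positive. For fixed $\kappa$, both bounds are asymptotic to
$2\ln(1/q)/\ln m$ as $m\to\infty$. For fixed $m$, both have order $\kappa^{-1/2}$ as
$\kappa\to\infty$.

\subsection{Dimension three}
Here $\nu_m=2m(m+1)$, and locality fails when $q>(2m(m+1))^{-1/6}$. The experiments of
\cite[Section 5]{ESS}, carried out on geometric graphs in the unit square, have $m=1$,
$c=1$ and $L=121$. These values give $q=5/6>4^{-1/6}$. On the three-dimensional torus,
Theorem \ref{lower.thm} therefore applies to them with a negative $\gamma$. This is a
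worst-case statement over matrices and data with these parameters. It makes no claim about
the particular matrix or the random data used in \cite{ESS}.

\section{Proofs}\label{proof.sec}

\subsection{Proof of Theorem \ref{upper.thm}}\label{upper.sec}

We need three lemmas. Fix a set $\Omega\subset V$, a vertex $o\in\Omega$ and a number
$0<\beta\le(\ln2)/m$. Put $\phi(j)=e^{-\beta\rho(o,j)}$ and $k_i(j)=2^{-\rho(i,j)/m}$.
Each of these weights changes by a factor of at most $2$ over distance $m$. On
$\mathbb C^\Omega$ define
\[
\|\vg\|_\phi^2=\sum_{j\in\Omega}\phi(j)|g(j)|^2,\qquad
\|\vg\|_*^2=\max_{i\in\Omega}\sum_{j\in\Omega}k_i(j)|g(j)|^2,
\]
and use the same symbols for the operator norms. The first is an exponentially weighted
norm in the manner of Combes and Thomas \cite{CT}, and the second is of Wiener amalgam
type. Both dominate $|g(o)|$. By \eqref{sum.eq},
\begin{equation}\label{norms.eq}
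\|\vg\|_\phi^2\le D_2\beta^{-d}\|\vg\|_\infty^2,\qquad
\sum_jk_i(j)\le D_2(2m)^d .
\end{equation}

Let $\cU$ be a family of disjoint connected subsets of $\Omega$. Define $\mP_\cU\vg$ to be
$\sum_{U}\phi g/\sum_{U}\phi$ on each $U\in\cU$, and zero elsewhere. Let $\cP$ be the convex
hull of these matrices. Each $\mP_\cU$ is an orthogonal projection for $\|\cdot\|_\phi$, so
every $\mP\in\cP$ is a positive semidefinite contraction for that norm.

The first lemma uses the piecewise affine dependence of fused LASSO solutions on their
data, which is familiar from \cite{Hoefling,TT}.

\begin{lemma}\label{average.lem}
Let $\vz,\vg,\boldsymbol\xi\in\mathbb R^\Omega$, and let $u$ be a flow on the edges inside
$\Omega$. Suppose that, for all $i\in\Omega$ and all neighbors $j\in\Omega$ of $i$,
\[
\phi(i)z(i)+\xi(i)+\dv u(i)=\phi(i)g(i),\qquad \xi(i)z(i)\ge0,\qquad
u(i,j)\big(z(i)-z(j)\big)\ge0 .
\]
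Then $\vz=\mP\vg$ for some $\mP\in\cP$.
\end{lemma}

\begin{proof}
For $0\le t\le1$, let $\vv_t$ minimize
\[
\Psi_t(\vv)=\frac12\|\vv-t\vg\|_\phi^2+\sum_{i}\big(\xi(i)v(i)\big)_+
+\sum_{\{i,j\}}\big(u(i,j)(v(i)-v(j))\big)_+ ,
\]
where the last sum is over the edges inside $\Omega$. By strong convexity, $\vv_t$ is unique
and continuous in $t$, and clearly $\vv_0=\mathbf0$. Dropping the positive-part signs in
$\Psi_1$ gives a quadratic minorant of $\Psi_1$. By hypothesis, this minorant is minimized
at $\vz$ and agrees with $\Psi_1$ there. Hence $\vv_1=\vz$.

Let $\cU_t$ consist of the connected components of the sets $\{i:v_t(i)=a\}$, $a\ne0$. For
$U\in\cU_t$, the function $\Psi_t$ is differentiable at $\vv_t$ in the direction $\one_U$,
because $\vv_t$ is nonzero on $U$ and changes along every edge leaving $U$. The derivative
vanishes, so $-\sum_U\phi\,(v_t-tg)$ is a sum of some of the numbers $\xi(i)$ and $u(i,j)$.
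Thus $\vv_t-t\mP_{\cU_t}\vg$ belongs to a finite set independent of $t$.

It follows that $t\mapsto\vv_t$ is a continuous selection from finitely many affine maps,
each with a slope of the form $\mP_\cU\vg$. Two distinct affine maps agree at no more than
one point. Hence $[0,1]$ splits into finitely many intervals $I$ on which $\vv_t$ is affine
with a slope $\mP_{\cU_I}\vg$. Therefore $\vz=\vv_1-\vv_0=\sum_I|I|\,\mP_{\cU_I}\vg$.
\end{proof}

\begin{lemma}\label{star.lem}
Let $\mP\in\cP$, and let $\mK$ be a real symmetric matrix on $\Omega$ with $\|\mK\|_2\le1$
and $\omega(\mK)\le2m$. Then $\|\mP\|_*^2\le2^{d+3}D_2m^{d-1}$ and $\|\mK\|_*\le5$.
\end{lemma}

\begin{proof}
We may assume $\mP=\mP_\cU$. Let $\|\vg\|_*\le1$, and let $g_U$ be the value of $\mP\vg$ on
$U\in\cU$. Then $|g_U|^2\le\sum_U\phi|g|^2/\sum_U\phi$.

If $\#U\le m$, then $U$ has diameter less than $m$. So
$|g_U|^2\le2(\#U)^{-1}\sum_U|g|^2$, and
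\[
\sum_{j\in U}k_i(j)|g_U|^2\le4\sum_{j\in U}k_i(j)|g(j)|^2,\qquad i\in\Omega .
\]
If $\#U>m$, connectedness gives at least $m$ vertices of $U$ within distance $m$ of each
$j\in U$. So $\sum_{i\in U}\phi(i)k_i(j)\ge m\phi(j)/4$, and
\[
\frac m4\sum_{j\in U}\phi(j)|g(j)|^2
\le\sum_{i\in U}\phi(i)\sum_{j\in U}k_i(j)|g(j)|^2\le\sum_{i\in U}\phi(i).
\]
Thus $|g_U|^2\le4/m$ in this case. Adding the two contributions and using
\eqref{norms.eq}, we get
\[
\|\mP\vg\|_*^2\le4+\frac4mD_2(2m)^d\le2^{d+3}D_2m^{d-1}.
\]

For the second bound, fix $i$ and put $Y_l=\{j\in\Omega:2ml\le\rho(i,j)<2m(l+1)\}$. On
$Y_l$ we have $4^{-l-1}\le k_i\le4^{-l}$. Moreover, the restriction of $\mK\vg$ to $Y_l$
depends only on the restriction of $\vg$ to $Y_{l-1}\cup Y_l\cup Y_{l+1}$. Hence
\[
\sum_jk_i(j)|(\mK\vg)(j)|^2\le\Big(4+1+\frac14\Big)\sum_l4^{-l}\sum_{Y_l}|g|^2
\le21\sum_jk_i(j)|g(j)|^2 .\qedhere
\]
\end{proof}

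We now interpolate between the two norms. The change of variable below is the one behind
the Chebyshev estimate of Demko, Moss and Smith \cite{DMS}, where $q$ is the decay rate of
the inverse of a banded matrix.

\begin{lemma}\label{resolvent.lem}
Let $\gamma'<\min\{1,\gamma_d(C_0m^{d-1})\}$. There is a constant $C$ such that, for
$\beta\le1/C$ and all $\mP,\mK$ as in Lemma \ref{star.lem}, the matrix
$\mI-\epsilon\mP\mK$ is invertible and
\[
\big|\big((\mI-\epsilon\mP\mK)^{-1}\mP\vg\big)(o)\big|
\le C\min\big\{\|\vg\|_\phi,\ \beta^{\gamma'-1}\|\vg\|_\infty\big\},\qquad
\vg\in\mathbb R^\Omega .
\]
\end{lemma}

\begin{proof}
Put $r_0=(C_0m^{d-1})^{-1/2}$. If $q\le r_0$, let $r=(1+q)/2$. If $q>r_0$, choose
$r\in(q,1)$ such that
\begin{equation}\label{theta.eq}
\theta:=\frac{\ln(q/r_0)}{\ln(r/r_0)}\quad\text{satisfies}\quad
1-\frac{\theta d}2>\gamma'.
\end{equation}
This is possible because $1-\theta d/2\to\gamma_d(C_0m^{d-1})$ as $r\to1$. For complex $w$
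let
\[
\sigma(w)=\frac{2w}{1+w^2},\qquad \mG(w)=(\mI-\sigma(w)\mP\mK)^{-1}\mP,
\]
and recall that $\sigma(q)=\epsilon$.

We first bound $\mG(w)$ for $|w|\le r$. Regard $\phi$ as a diagonal matrix. Then
$\mK_0=\phi^{-1/2}\mK\phi^{1/2}$ is a self-adjoint contraction for $\|\cdot\|_\phi$. The
matrix $\phi^{1/2}\mK\phi^{-1/2}-\mK$ has geodesic-width at most $2m$, and its entries are
at most $e^{\beta m}-1$ in absolute value. So Schur's test gives
$\|\mK-\mK_0\|_\phi\le C\beta$. For real $\alpha$ and $|w|\le r$,
\[
|1-\sigma(w)\cos\alpha|
=\frac{|1-we^{\mathrm i\alpha}|\,|1-we^{-\mathrm i\alpha}|}{|1+w^2|}\ge\frac{(1-r)^2}2 .
\]
By the spectral theorem, $\mI-\sigma(w)\mP^{1/2}\mK_0\mP^{1/2}$ has an inverse of norm at
most $2(1-r)^{-2}$. Since $|\sigma(w)|\le2/(1-r)$, for small $\beta$ we may replace $\mK_0$
by $\mK$ at the cost of doubling this bound. The matrices $\mI-\sigma\mP\mK$ and
$\mI-\sigma\mP^{1/2}\mK\mP^{1/2}$ have the same determinant, and
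$\mG=\mP^{1/2}(\mI-\sigma\mP^{1/2}\mK\mP^{1/2})^{-1}\mP^{1/2}$. Consequently the rational
function $\psi(w)=(\mG(w)\vg)(o)$ has no pole in $|w|\le r$, and
\begin{equation}\label{large.eq}
|\psi(w)|\le C\|\vg\|_\phi\le C\beta^{-d/2}\|\vg\|_\infty,\qquad |w|\le r .
\end{equation}
Taking $w=q$ proves the invertibility and the first bound.

For $|w|\le r_0$, Lemma \ref{star.lem} and the definition of $C_0$ give
\[
\|\sigma(w)\mP\mK\|_*\le3r_0\cdot5\,(2^{d+3}D_2m^{d-1})^{1/2}=\frac12 .
\]
The Neumann series and \eqref{norms.eq} then yield
\begin{equation}\label{small.eq}
|\psi(w)|\le2\|\mP\vg\|_*\le C\|\vg\|_\infty,\qquad |w|\le r_0 .
\end{equation}
If $q\le r_0$, this proves the second bound, as $\gamma'<1$. Otherwise, Hadamard's
three-circles theorem, applied with \eqref{large.eq} and \eqref{small.eq}, gives
$|\psi(q)|\le C\beta^{-\theta d/2}\|\vg\|_\infty$. The second bound now follows from
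\eqref{theta.eq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper.thm}]
Choose $\gamma'$ with $\gamma<\gamma'<\min\{1,\gamma_d(C_0m^{d-1})\}$. Put
$\beta=(2d+8)(\ln R)/R$, with $R\ge2$ so large that Lemma \ref{resolvent.lem} applies. Fix
$n$, $\lambda$ and $o\in D_\lambda$, and set $\Omega=D_{\lambda,R}$ and
$\vz=\vy_\lambda^n-\hat\vx$. Outside $\Omega$ we have $\vz=\vx^n-\hat\vx$. Write
\[
\mPhi(\vy_\lambda^n,\hat\vx)=\frac{L+c}2(\mI-\epsilon\widetilde\mK),
\]
so that $\widetilde\mK$ is symmetric, $\|\widetilde\mK\|_2\le1$ and
$\omega(\widetilde\mK)\le2m$.

Subtract the optimality conditions for $\hat\vx$ from those for $\vy^n_\lambda$, and divide
by $(L+c)/2$. This gives
\begin{equation}\label{error.eq}
z(i)+\xi(i)+\dv u(i)=\epsilon(\widetilde\mK\vz)(i),\qquad i\in\Omega,
\end{equation}
where $\xi$ and the flow $u$ are the rescaled differences of subgradients of the vertex
and edge penalties. Since subgradients of $|\cdot|$ are monotone and bounded by one,
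\[
\xi(i)z(i)\ge0,\qquad u(i,j)\big(z(i)-z(j)\big)\ge0,\qquad |u(i,j)|\le2\mu/c .
\]

Let $\mK$ and $\vz_\Omega$ be the restrictions of $\widetilde\mK$ and $\vz$ to $\Omega$. On
the edges inside $\Omega$, define $\tilde u(i,j)=\min\{\phi(i),\phi(j)\}\,u(i,j)$.
Multiplying \eqref{error.eq} by $\phi(i)$, we obtain
\[
\phi(i)z(i)+\phi(i)\xi(i)+\dv\tilde u(i)=\phi(i)\,(\epsilon\mK\vz_\Omega+\vs+\vh)(i),
\]
where
\begin{align*}
s(i)&=-\sum_{j\in\Omega,\ j\sim i}\Big(1-\frac{\phi(j)}{\phi(i)}\Big)_+u(i,j),\\
h(i)&=\epsilon\sum_{j\notin\Omega}\widetilde K(i,j)z(j)
-\sum_{j\notin\Omega,\ j\sim i}u(i,j).
\end{align*}
By Lemma \ref{average.lem}, $\vz_\Omega=\mP(\epsilon\mK\vz_\Omega+\vs+\vh)$ for some
$\mP\in\cP$. Lemma \ref{resolvent.lem} therefore gives
\begin{equation}\label{point.eq}
|z(o)|\le C\beta^{\gamma'-1}\|\vs\|_\infty+C\|\vh\|_\phi .
\end{equation}

We have $\|\vs\|_\infty\le C\mu\beta$ and
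$\|\vh\|_\infty\le C(\mu+\|\vx^n-\hat\vx\|_\infty)$. Since $B(o,R)\subset\Omega$, the vector
$\vh$ vanishes on $B(o,R-2m)$. So \eqref{sum.eq} implies
\[
\|\vh\|_\phi^2\le e^{-\beta(R-2m)/2}D_2(\beta/2)^{-d}\|\vh\|_\infty^2
\le CR^{-4}\|\vh\|_\infty^2 .
\]
Also $\beta^{\gamma'}\le CR^{-\gamma}$. Insert these estimates in \eqref{point.eq} and
maximize over $\lambda$ and $o$. For large $R$, the result is
\[
\|\vx^{n+1}-\hat\vx\|_\infty\le R^{-1}\|\vx^n-\hat\vx\|_\infty+C\mu R^{-\gamma}.
\]
Induction on $n$ gives \eqref{upper.eq}.
\end{proof}

\subsection{Proof of Theorem \ref{lower.thm}}\label{lower.sec}

We first describe the combs, in a form that also serves for Theorem \ref{conv.thm}. Let
$\Sigma\subset\{t\in\mathbb Z^{d-1}:0<\|t\|_1\le m\}$ have $\nu\ge2$ elements, and let
$M\ge1$ be an integer. Both will be chosen in terms of $d,m,c,L,\gamma$. Put $p=2m+1$.

Write the vertices of $\mathbb T_S^d$ as $(j_1,j')$, and call the sets
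$\{j_1=\mathrm{const}\}$ \emph{slices}. A matrix \emph{acts within slices} if its entries
between different slices vanish. Every slice is partitioned into \emph{cells}
$\{j_1\}\times(pa+\{-m,\dots,m\}^{d-1})$ with $a\in\mathbb Z^{d-1}$. The \emph{hub} of such a
cell is $(j_1,pa)$, and its \emph{satellites} are $(j_1,pa+t)$, $t\in\Sigma$.

For $k\ge0$ and $1\le l\le d$, put $\ell_{k,l}=\nu^{\lfloor(k+l-1)/d\rfloor}$. These numbers
are nondecreasing in $k$, lie within a factor $\nu$ of $\nu^{k/d}$, and satisfy
$\prod_l\ell_{k,l}=\nu^k$. Let $J$ be the least integer with $\ell_{J,1}\ge T+2$, so that
$T\le\nu^{J/d}\le CT$. Take consecutive integer intervals
$I_0,I_0',I_1,\dots,I_{J-1}',I_J$ with $\#I_k=\ell_{k,1}$ and $\#I_k'=M\ell_{k,1}$, and
define
\[
Q_k=\prod_{l=2}^d\{-m,\dots,p\ell_{k,l}-m-1\},\qquad W_k=I_k\times Q_k,\qquad
Z_k=I_k'\times Q_k .
\]
For $S\ge CT$ these boxes embed disjointly in the torus, and $S\ge2T+2$. The box $W_k$
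consists of $\nu^k$ cells, and $Z_k$ consists of $M\nu^k$ cells. With
$Z_{-1}=Z_J=\emptyset$, the \emph{combs} are the disjoint sets
\[
U_k=\{\text{satellites in }Z_{k-1}\}\cup W_k\cup\{\text{hubs in }Z_k\},\qquad0\le k\le J .
\]
Since $Q_{k-1}\subset Q_k$, the comb $U_k$ is a union of \emph{fibers}, one for each
$j'\in Q_k$. Each fiber is a segment in the first coordinate direction that contains
$I_k\times\{j'\}$ and has at most $(M+1)\#I_k$ vertices.

\begin{lemma}\label{flow.lem}
If $\vg$ is supported in $U_k$ and has sum zero, then $\vg=\dv u$ for a flow $u$ on the
edges inside $U_k$ with $\|u\|_\infty\le C\nu^{k/d}\|\vg\|_\infty$.
\end{lemma}

\begin{proof}
On a path, a function with sum zero is the divergence of the flow given by its partial
sums. This flow is bounded by the number of vertices times the maximum norm of the
function.

Put $\vg_0=\vg$. Let $\vg_1$ be supported in $W_k$, be independent of $j_1$ there, and have
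the same fiber sums as $\vg$. For $2\le l\le d$, let $\vg_l$ be the average of $\vg_{l-1}$
over the $l$-th coordinate in $W_k$. Then $\|\vg_l\|_\infty\le(M+1)\|\vg\|_\infty$, and
$\vg_d=\mathbf0$. The difference $\vg_0-\vg_1$ has sum zero on every fiber. For $l\ge2$, the
difference $\vg_{l-1}-\vg_l$ has sum zero on every maximal segment of $W_k$ in direction
$l$. All these paths have at most $C\nu^{k/d}$ vertices. Adding the $d$ resulting flows
proves the lemma.
\end{proof}

The next lemma reduces the theorem to a linear problem.

\begin{lemma}\label{reduce.lem}
Let $\gamma\le1$, and let $\mH$ satisfy \eqref{ls.eq} and act within slices. Suppose that
$\vz$ is constant on each comb, that $1\le\|\vz\|_\infty\le C$, and that $\vg=\mH^T\mH\vz$
satisfies
\begin{equation}\label{balance.eq}
\vg=0\ \text{ off }\bigcup_kU_k,\qquad \sum_{U_k}g=0\ \ (0\le k<J),\qquad
|g|\le C\nu^{k(\gamma-1)/d}\ \text{ on }U_k\ \ (0\le k\le J).
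\end{equation}
Then there is a vector $\vb$ for which all the conclusions of Theorem \ref{lower.thm} hold.
\end{lemma}

\begin{proof}
Put $a=\delta\mu T^{-\max(\gamma,0)}$, where the constant $\delta>0$ is chosen below. With
$\sgn0=0$, define the flow $\pi(i,j)=\sgn(z(i)-z(j))$, and define $\vb$ by
\[
\mH^T\vb=a\vg+\mu_0\sgn\vz+\mu\dv\pi .
\]
This is the optimality condition for $\hat\vx=a\vz$. So (i) holds for small $\delta$. The
matrix $(\mH^T)^{-1}=\mH(\mH^T\mH)^{-1}$ is bounded on $\ell^\infty$ by \eqref{inverse.eq},
which gives $\|\vb\|_\infty\le C(\mu+\mu_0)$.

Let $\Omega$ have diameter at most $T$. Two of the slices meeting $W_J$ are at distance
$T+1$, so one of them, say $\Pi$, misses $\Omega$. Let $\vh$ be supported in $\Pi\cap W_J$ and
have the same sum as $\vg$ on each fiber of $U_J$. Then $\|\vh\|_\infty\le CT^\gamma$. Apply
Lemma \ref{flow.lem} on each $U_k$ with $k<J$, and take partial sums along the fibers of
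$U_J$. This produces a flow $u$, supported on edges with both ends in one comb, such that
\[
\dv u=\vg-\vh,\qquad \|u\|_\infty\le C\max_{0\le k\le J}\nu^{k\gamma/d}
\le CT^{\max(\gamma,0)} .
\]
The constant does not depend on $\Omega$. Choose $\delta$ so small that
$a\|u\|_\infty\le\mu$.

The flow $\pi$ vanishes on the support of $u$, so $\pi'=\pi+au/\mu$ satisfies
$\|\pi'\|_\infty\le1$. For $\vb'=\vb-a(\mH^T)^{-1}\vh$ we have
\[
\mH^T\vb'=\mu_0\sgn\vz+\mu\dv\pi',
\]
which says that $\mathbf0$ is the minimizer for the data $\vb'$. Since $\mH$ acts within
slices, $\vb-\vb'$ is supported in $\Pi$. Its maximum norm is at most
$CaT^\gamma\le C\mu T^{\min(\gamma,0)}$. This proves (ii).

Finally, take $\Omega=D_{\lambda,R}$. The objectives for $\vb$ and $\vb'$ differ by
$a\langle\vh,\vx\rangle$ and a constant, and $\vh$ vanishes on $\Omega$. So they have the
same local minimizer in \eqref{dac.eq}. When $\vx^n=\mathbf0$, that minimizer is $\mathbf0$.
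This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower.thm}]
Take $\Sigma=\{t:0<\|t\|_1\le m\}$, so that $\nu=\nu_m$, and define
\[
(\mH\vx)(j)=\sqrt{\frac{L+c}2}\times
\begin{cases}
\sqrt{1-\epsilon^2}\,x(j)&\text{if $j$ is a hub},\\
x(j)-\epsilon\nu^{-1/2}x(j_*)&\text{if $j$ is a satellite of the hub $j_*$},\\
x(j)&\text{otherwise}.
\end{cases}
\]
Then $\omega(\mH)\le m$ and $\mH^T\mH=\frac{L+c}2(\mI-\epsilon\mK)$. Here $\mK$ has the entry
$\nu^{-1/2}$ between a hub and each of its satellites, and zero entries elsewhere. Its
eigenvalues lie in $\{-1,0,1\}$, so \eqref{ls.eq} holds.

Suppose that $\gamma_d(\nu)<\gamma<1$. Let $\vz$ equal $a_k$ on $U_k$ and vanish off the
combs, with $a_0=1$. Then $\vg=\mH^T\mH\vz$ vanishes off the combs. Indeed, a vertex
outside them either lies in a cell on which $\vz=0$, or is neither a hub nor a satellite.
Put $\chi=p^{d-1}-2\epsilon\sqrt\nu$, which is positive because $p^{d-1}\ge\nu+1$. For
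$0<k<J$, the sums of $(\mI-\epsilon\mK)\vz$ over the three parts of $U_k$ are
\[
M\nu^k\big(a_k-\epsilon\nu^{-1/2}a_{k-1}\big),\qquad \chi\nu^ka_k,\qquad
M\nu^k\big(a_k-\epsilon\nu^{1/2}a_{k+1}\big).
\]
For $k=0$, the first part is absent. In terms of $\alpha_k=\nu^{k/2}a_k$, the zero-sum
conditions in \eqref{balance.eq} therefore read
\[
\epsilon\alpha_1=\Big(1+\frac\chi M\Big)\alpha_0,\qquad
\epsilon(\alpha_{k+1}+\alpha_{k-1})=\Big(2+\frac\chi M\Big)\alpha_k\quad(0<k<J).
\]
We use these equations to define $a_1,\dots,a_J$. Then $|\alpha_k|\le C\zeta^k$, where
$\zeta>1$ solves $\zeta+\zeta^{-1}=(2+\chi/M)/\epsilon$.

Since $q+q^{-1}=2/\epsilon$, we have $\zeta\to1/q$ as $M\to\infty$. The hypothesis
$\gamma>\gamma_d(\nu)$ is equivalent to $1/q<\nu^{1/2+(\gamma-1)/d}$. So we can fix $M$,
independently of $T$, with $\zeta\le\nu^{1/2+(\gamma-1)/d}$. This gives
\[
|a_k|\le C\nu^{k(\gamma-1)/d},\qquad 0\le k\le J .
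\]
In particular, $1\le\|\vz\|_\infty\le C$. The values of $\vg$ on $U_k$ involve only
$a_{k-1},a_k,a_{k+1}$, so the last condition in \eqref{balance.eq} holds too. Lemma
\ref{reduce.lem} now applies.

If $\gamma=1$, take $M=1$, discard $U_0,\dots,U_{J-1}$, replace $U_J$ by $W_J$, and put
$\vz=\one_{W_J}$. Since $W_J$ is a union of cells, $\vg$ is supported in $W_J$, and it is
bounded by $C$. The proof of Lemma \ref{reduce.lem} applies to this single comb without
change.
\end{proof}

\subsection{Proof of Theorem \ref{conv.thm}}

Put $C_1=160\cdot2^{d+1}(2d)^{(d-1)(d-2)/(2d)}$. As $q<1$, the hypothesis forces $m>2d$. Let
$h$ be the largest power of two not exceeding $m/(d-1)$. Then $h\ge2$ and $h\ge m/(2d)$.
The Rudin--Shapiro construction \cite{Rudin} provides signs $r_1,\dots,r_h\in\{-1,1\}$ such
that
\[
\Big|\sum_{t=1}^hr_tw^t\Big|\le\sqrt{2h}\qquad\text{for }|w|=1 .
\]
Define $\varrho(t)=\varrho(-t)=r_{t_1}\cdots r_{t_{d-1}}$ for $t\in\{1,\dots,h\}^{d-1}$, and
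$\varrho=0$ elsewhere on $\mathbb Z^{d-1}$. After changing the sign of $\varrho$ if
necessary, the set $\Sigma=\{t:\varrho(t)=1\}$ has $\nu\ge h^{d-1}$ elements. We use the
combs of Section \ref{lower.sec} with this $\Sigma$ and with $M=p^{d-1}$. Writing
$v_k=M\nu^k$, we have $\#U_k\le3v_k$.

Let $\mK$ be convolution in the variable $j'$ with $\frac12(2h)^{-(d-1)/2}\varrho$. It is
symmetric, acts within slices, and has $\omega(\mK)\le m$. Its Fourier symbol shows that
$\|\mK\|_2\le1$. Put
\[
\tau=2^{-(d+1)/2},\qquad \eta=\frac{\tau q}{20},\qquad
\mH=\frac{\sqrt L+\sqrt c}2(\mI-\eta\mK).
\]
Since $\eta\le q$, the spectrum of $\mH$ lies in $[\sqrt c,\sqrt L]$, and \eqref{ls.eq}
holds. The matrix $\mA=(\mI-\eta\mK)^2$ is a constant multiple of $\mH^T\mH$. It satisfies
$\frac12\mI\preceq\mA\preceq2\mI$ and $\|\mA-\mI\|_2\le3\eta$.

Let $U=\bigcup_kU_k$, let $O$ be its complement, and form the Schur complement
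\[
\mB=\mA_{UU}-\mA_{UO}\mA_{OO}^{-1}\mA_{OU}.
\]
It acts within slices, and
\begin{equation}\label{schur.eq}
\mathbf0\preceq\mB\preceq2\mI,\qquad
\|\mB-\mI+2\eta\mK_{UU}\|_2\le\eta^2+2(3\eta)^2\le\eta\tau .
\end{equation}
Put $b_{k,l}=\langle\one_{U_k},\mB\one_{U_l}\rangle$. A slice meets at most two combs, and
these are consecutive. So $b_{k,l}=0$ for $|k-l|>1$, and
$b_{k,k+1}=\langle\one_X,\mB\one_Y\rangle$, where $X$ and $Y$ are the sets of hubs and of
satellites in $Z_k$. We have $\|\one_X\|_2\|\one_Y\|_2=v_k\sqrt\nu$. The only hub in its
slice within distance $m$ of a satellite is its own, so
\[
\langle\one_X,\mK\one_Y\rangle=\tfrac12(2h)^{-(d-1)/2}\nu v_k\ge\tau v_k\sqrt\nu .
\]
Together with \eqref{schur.eq}, this gives
\begin{equation}\label{entries.eq}
\eta\tau v_k\sqrt\nu\le|b_{k,k+1}|\le2v_k\sqrt\nu,\qquad 0\le b_{k,k}\le6v_k
\qquad(0\le k<J).
\end{equation}

Set $a_0=1$, and define $a_1,\dots,a_J$ successively by $\sum_lb_{k,l}a_l=0$ for
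$0\le k<J$. By \eqref{entries.eq}, the numbers $\alpha_k=\nu^{k/2}|a_k|$ satisfy
$\eta\tau\alpha_{k+1}\le6\alpha_k+2\alpha_{k-1}$, with $\alpha_{-1}=0$. Hence
$\alpha_k\le(8/(\eta\tau))^k$. The choice of $C_1$ gives
\[
\frac8{\eta\tau}=\frac{160\cdot2^{d+1}}q\le\Big(\frac m{2d}\Big)^{(d-1)(d-2)/(2d)}
\le\nu^{1/2-1/d}.
\]
Therefore $|a_k|\le\nu^{-k/d}$.

Define $\vz_U=\sum_ka_k\one_{U_k}$ and $\vz_O=-\mA_{OO}^{-1}\mA_{OU}\vz_U$. Then $\mA\vz$
vanishes on $O$ and equals $\mB\vz_U$ on $U$. In particular, it has sum zero on $U_k$ for
$k<J$. The matrices $\mA$ and $\mA_{OO}^{-1}$ act within slices and are bounded on
$\ell^\infty$, the latter by \eqref{inverse.eq}. So $\vz$ and $\mA\vz$ are bounded by
$C\nu^{-k/d}$ on every slice that meets $U_k$, and they vanish on slices that meet no comb.
Lemma \ref{reduce.lem} with $\gamma=0$ completes the proof. \qed

\subsection{Proof of Corollary \ref{minimax.cor}}

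Take $\Lambda=V$, $D_\lambda=\{\lambda\}$ and $D_{\lambda,R}=B(\lambda,R)$ with $R=T-m$. One
DAC iteration from $\vx^0=\mathbf0$ has range $T$. By Theorem \ref{upper.thm},
$\cE(T)\le C\mu T^{-\gamma}$ for large $T$ whenever
$\gamma<\min\{1,\gamma_d(C_0m^{d-1})\}$. Together with $\cE(T)\le\mu$, this proves the first
inequality in \eqref{minimax.eq}.

Now apply Theorem \ref{lower.thm} with $2T$ in place of $T$. Choose $o$ with
$|\hat x(o)|=\|\hat\vx\|_\infty$, and take $\Omega=B(o,T)$ in (ii). The output at $o$ of an
algorithm of range $T$ has the same distribution for $\vb$ and for $\vb'$, whereas the
correct values are $\hat x(o)$ and $0$. Hence
\[
\cE(T)\ge\tfrac12|\hat x(o)|\ge C^{-1}\mu T^{-\max(\gamma,0)}
\]
for every $\gamma$ allowed in Theorem \ref{lower.thm}. This proves the last inequality in
\eqref{minimax.eq}. It also shows that $\inf_T\cE(T)>0$ when $\gamma_d(\nu_m)<0$. The
statements for $d\ge3$ follow because $\gamma_d(\nu)$ has the sign of
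$\nu^{-(d-2)/(2d)}-q$. \qed

\end{document}
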